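# How many hidden units can a real-valued combination model use?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The influence combination model of Freund and Haussler, now known as the restricted Boltzmann machine, has a binary version and a real-valued (Gaussian) version. The binary version keeps gaining power until it has exponentially many hidden units. We show that the real-valued version stops much earlier. In the first part of the paper we consider models on $\mathbb R^n$ whose projections have Gaussian tails of bounded width. We prove that every such model, whatever its size and its weights, is within total variation distance $\epsilon$ of a model with $n^{3/2}/\epsilon$ hidden units, up to logarithmic factors. A polynomial bound holds without the assumption on the tails. In the second part we prove that $n^{3/2}/\epsilon$ is optimal, up to logarithmic factors, for small $\epsilon\ge n^{-1/2}$. In the third part we show that in the same range about $n^{5/2}/\epsilon^3$ examples are necessary and sufficient for learning such a model when its number of hidden units is unlimited.

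# 1. Introduction

Suppose that we want to describe a distribution by a two layer network, and that hidden units cost nothing. We might then keep adding units for as long as they improve the description. In this paper we ask at what point the network itself has nothing more to offer.

Freund and Haussler [FH94] define two versions of their combination model. They prove that the binary version is universal, so that more hidden units remain useful until there are exponentially many of them. Later work has refined the number that is needed (see [Mon18]). Their projection pursuit algorithm, however, adds units to the *real-valued* version, which is a mixture of $2^m$ unit Gaussians centered at the subset sums of $m$ weight vectors. They do not discuss what this version can represent as $m$ grows.

Some of its limitations are known. Wang, Melchior and Wiskott [WMW14] point out that only a few of the $2^m$ Gaussians can be placed and weighted freely. This restricts a model of a given size, but leaves open whether a larger model can compensate. The approximation theorems that we know of obtain generality from some further resource. Gu, Yang and Zhou [GYZ22] let the quadratic term, and hence the variance of the Gaussians, depend on the target. Krause, Fischer, Glasmachers and Igel [KFGI13] approximate arbitrary compactly supported mixtures of Gaussians of fixed variance by adding a second hidden layer. In one dimension, subgaussian mixtures of Gaussians can be approximated with logarithmically many components (see [PW20]), but the moment matching behind this fact does not give polynomial bounds in high dimension. We know of no earlier bound on the useful size of the real-valued model that is polynomial in the dimension.

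We show that the useful size is about $n^{3/2}$. The informal reason is as follows. Every hidden unit adds a convex function to the logarithm of the density, and the only concave term is $-\frac12|x|^2$. The units thus share a fixed amount of curvature, which leaves room for about $m=n/\delta^2$ active units with weight vectors of length $\delta$. A unit with a short weight vector is almost a quadratic function, and a sum of quadratic functions is cheap to represent. The first term that distinguishes the unit is cubic, and has size $\delta^3$. The cubic terms of $m$ units in generic directions have total variance $m\delta^6=n^3/m^2$. This drops below $\epsilon^2$ when $m$ exceeds $n^{3/2}/\epsilon$.

The usual way to shorten a sum of functions of projections is to sample the terms and reweight them [BLM89, Bar93]. The closest result of this kind is that of Jambulapati, Lee, Liu and Sidford [JLLS23], who obtain relative error $\epsilon$ with about $n/\epsilon^2$ terms. These results do not answer our question, for two reasons. First, a hidden unit has no output weight, so giving it weight $k$ costs $k$ units. Second, a density requires a small *additive* error in a sum whose value can be of order $n$. We therefore do not keep the short weight vectors. We write each of them exactly as a small fraction of a mixture of longer ones, sample from this mixture, and repair the quadratic part of the sampling error separately.

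Section 2 defines the model and states the results. Sections 3 and 4 prove the upper and lower bounds, and Section 5 applies them to learning. The analysis of the sampling step is given in Appendix A.

# 2. The real-valued combination model

## 2.1 Notation

We write $|x|$ for the Euclidean norm, $t_+$ for $\max(t,0)$, and $d(p,q)=\frac12\int|p-q|$ for total variation distance. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. Throughout, $n\ge2$.

We use the functions
$$\operatorname{sp}(t)=\ln(1+e^t),\qquad \operatorname{logistic}(t)=\operatorname{sp}'(t),\qquad \kappa(t)=\operatorname{sp}''(t)=\frac1{2+2\cosh t}.$$
The function $\kappa$ is a probability density with Fourier transform $\pi u/\sinh(\pi u)$. It satisfies $\kappa(t)\le\min(\frac14,e^{-|t|})$ and $|\kappa'|\le\kappa$. Removing the affine part of a unit leaves
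$$g_\theta(t)=\operatorname{sp}(\theta+t)-\operatorname{sp}(\theta)-t\operatorname{logistic}(\theta).$$
Since $g_\theta''(t)=\kappa(\theta+t)$, we have
$$0\le g_\theta(t)\le\min\left(|t|,\ \tfrac12e^{-|\theta|}t^2e^{|t|}\right),\qquad \int_{\mathbb R}g_\theta(t)\,d\theta=\frac{t^2}2. \tag{2.1}$$

We also use an inequality of Aida, Masuda and Shigekawa [AMS94]. If $z$ is a standard Gaussian vector and $H$ is $\frac12$-Lipschitz, then
$$E\,e^{H(z)^2}\le e^{2E\,H(z)^2}. \tag{2.2}$$

## 2.2 The Model

A *model* with $m$ hidden units is a density on $\mathbb R^n$ of the form¹
$$p(x)=\frac1Z\exp\Big(-\tfrac12|x|^2+b\cdot x+\sum_{i=1}^m\operatorname{sp}(t_i)\Big),\qquad t_i=w_i\cdot x+\theta_i . \tag{2.3}$$
A sample from $p$ is the sum of a random center $Y=b+\sum_ih_iw_i$, where $h\in\{0,1\}^m$, and an independent standard Gaussian vector. In particular $p\le(2\pi)^{-n/2}$. A translate of a model is again a model.

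We say that $p$ has *spread* at most $R$ if
$$E_p\,e^{u\cdot(x-E_px)}\le e^{R^2|u|^2/2}\qquad\text{for all }u\in\mathbb R^n .$$
Thus $R\ge1$ compares the width of the projections of $p$ with the width of a single component. Models of bounded spread can have arbitrarily many units and exponentially many modes.

¹ *This is Equation (2.6) of [FH94] with an input bias $b$ added. The bias is the limit of one more hidden unit with $\theta\to\infty$, so it changes the number of units needed for an approximation by at most one.*

## 2.3 The useful size of the model

Our two main results are the following.

**Theorem 2.3.1:** *Let $0<\epsilon\le\frac12$. Every model of spread at most $R$ is within distance $\epsilon$ of a model whose number of hidden units is at most*
$$C\,R^4\,\frac{n^{3/2}}{\epsilon}\,\ln^{16}\frac{nR}{\epsilon}.$$

**Theorem 2.3.2:** *There are constants $n_0$ and $\epsilon_0>0$ with the following property. If $n\ge n_0$ and $n^{-1/2}\le\epsilon\le\epsilon_0$, then there is a model $p$ of spread at most 2 such that every model within distance $\epsilon$ of $p$ has at least $c\,n^{3/2}/(\epsilon\ln n)$ hidden units.*

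Neither theorem places a bound on the weights. We do not claim that the powers of $R$ and of the logarithm are optimal.

## 2.4 A constraint shared by the hidden units

By Jensen's inequality, $E_p\ln\big(p(x+z)/p(x)\big)\le0$ for every $z\in\mathbb R^n$. Adding this to the same inequality for $-z$, we get that every model satisfies
$$\sum_iE_p\big[\operatorname{sp}(t_i+w_i\cdot z)+\operatorname{sp}(t_i-w_i\cdot z)-2\operatorname{sp}(t_i)\big]\le|z|^2 .$$
Letting $z$ tend to zero gives
$$\sum_iE_p[\kappa(t_i)]\;w_iw_i^T\preceq I, \tag{2.4}$$
which is the familiar fact that the Fisher information is nonnegative.

We also need the inequality for large $z$. Each bracket is nonnegative by convexity, and $|t|/2\le\operatorname{sp}(t)-t/2\le|t|/2+\ln2$. Therefore
$$\sum_iE_p\big(|w_i\cdot z|-|t_i|-2\big)_+\le|z|^2 . \tag{2.5}$$

## 2.5 Counting the models

Inequality (2.5) lets us count models although their parameters are unbounded.

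**Lemma 2.5.1:** *Let $m,\rho\ge1$ and $0<\epsilon\le\frac12$, and fix a ball $B$ of radius $\rho$. The models with at most $m$ units that give $B$ probability at least $1-\epsilon$ can be divided into at most $\exp\big(Cmn\ln(mn\rho/\epsilon)\big)$ classes of diameter at most $3\epsilon$.*

**Proof:** Center $B$ at the origin and put $\Lambda=\ln(10m/\epsilon)$. On the ball of radius $\rho+1$, a unit with $|\theta_i|\ge(\rho+1)|w_i|+\Lambda$ is within $e^{-\Lambda}$ of an affine function. We absorb all such units into $b$ and $Z$, with a total error of at most $\epsilon/10$ in $\ln p$.

Every other unit has $|t_i|\le(2\rho+1)|w_i|+\Lambda$ on $B$. Applying (2.5) with $z$ parallel to $w_i$ and of length $2\rho+2$, we get $\frac12(|w_i|-\Lambda-2)\le(2\rho+2)^2$. This bounds $w_i$, and hence $\theta_i$.

Some $x_0\in B$ has $p(x_0)\ge\frac12(2\rho)^{-n}$, while $p\le1$ at the point one unit away from $x_0$ in the direction of $b$. Hence $|b|\le n\ln(2\rho)+\rho+2+\sum|w_i|$, where the sum is over the remaining units.

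All the remaining parameters are thus bounded by $(mn\rho/\epsilon)^C$. Round them to a grid of mesh $(mn\rho/\epsilon)^{-C}$, fine enough that the exponent changes by at most $\epsilon/10$ on $B$. If two models have the same rounded parameters, the logarithm of their ratio is within $0.4\epsilon$ of a constant on $B$. Their conditional distributions on $B$ are then within $\epsilon$, and the models themselves are within $3\epsilon$. ■

# 3. Reducing the number of hidden units

## 3.1 Overview of the construction

In this section we prove Theorem 2.3.1. Translate $p$ so that its mean is zero, and delete any units with $w_i=0$. Using $\operatorname{sp}(t)=t+\operatorname{sp}(-t)$, we may assume that all $\theta_i\le0$. Set
$$L=\Big\lceil C_0\ln\frac{nR}\epsilon\Big\rceil,\qquad D^2=\frac{\epsilon}{\sqrt n\,R^4L^{13}},\qquad \delta=\frac DL,$$
$$\eta=\frac1{R^2L^2},\qquad \zeta=\frac{\epsilon\eta}{\sqrt n},\qquad M=\frac{36Ln}{D^2}.$$
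The constant $C_0$ is chosen last, and the constants $c,C$ in the error estimates do not depend on it. By taking it large we ensure that $L$ is large, that every fixed power of $nRL/\epsilon$ appearing below has logarithm at most $L$, and that $e^{-L/2}$ times any such power is at most $\epsilon/L$.

We call a unit *long* if $|w_i|>\delta$ and *short* otherwise. We discard most of the long units, replace the short units by a measure on units of length $D$, sample from that measure, and represent a leftover quadratic term by new units. The errors of these four steps are denoted by $\Delta_1,\dots,\Delta_4$.

## 3.2 Long weight vectors

Define $\ell_i=R+(|\theta_i|+2)/|w_i|$, so that $E_p|t_i|+2\le\ell_i|w_i|$. Average (2.5) over $z\sim\mathcal N(0,9\ell^2I)$. Since $E|w_i\cdot z|\ge2\ell|w_i|$, Jensen's inequality gives
$$\sum_{i:\ \ell_i\le\ell}|w_i|\le9n\ell\qquad\text{for every }\ell>0 .$$
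Thus at most $9nj/\delta^2$ long units have $\delta\ell_i\le j$. We keep the long units with $\delta\ell_i\le L$ and discard the other long units.

For a long unit put $\lambda=\delta/|w_i|<1$. Then $\operatorname{logistic}(t)\le e^{\lambda t}$, and so
$$E_p\operatorname{logistic}(t_i)\le e^{\lambda\theta_i+R^2\delta^2/2}\le e^{4-\delta\ell_i}.$$
Let $\Delta_1\ge0$ be the sum of $\operatorname{sp}(t_i)$ over the discarded units. As $e^{-\operatorname{sp}(t)}=1-\operatorname{logistic}(t)$, we get
$$E_p(1-e^{-\Delta_1})\le\sum_{j>L}\frac{9nj}{\delta^2}\,e^{5-j}\le\frac{C\epsilon}L. \tag{3.1}$$

## 3.3 Short weight vectors

In this subsection all sums are over the short units. Put $v_i=\kappa(\theta_i)$. Since $E_p\kappa(t_i)\ge v_iE_pe^{-|w_i\cdot x|}\ge v_ie^{-R\delta}$, Equation (2.4) gives
$$A:=\sum_iv_iw_iw_i^T\preceq3I.$$

We now lengthen the weight vectors, using the classical fact that the logistic distribution is self-decomposable (see [SvH04]). For $s\ge2$ let
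$$k_s(y)=\frac s{2\pi}\cdot\frac{\sin(\pi/s)}{\cosh y+\cos(\pi/s)} .$$
Then $\frac2\pi\kappa\le k_s\le2\kappa$, and the Fourier transform of $k_s$ is $s\sinh(\pi u/s)/\sinh(\pi u)$ [GR07, 3.983]. Comparing transforms shows that $\kappa$ is the convolution of $k_s$ with $s\kappa(s\,\cdot)$. Integrating this identity twice, we get
$$g_\theta(t)=\frac1{s^2}\int_{\mathbb R}k_s(\theta-\vartheta/s)\,g_\vartheta(st)\,d\vartheta . \tag{3.2}$$

Take $s_i=D/|w_i|\ge L$. For $|\vartheta|\le L$ we have $v_i/5\le k_{s_i}(\theta_i-\vartheta/s_i)\le6v_i$. Let $\mu_i$ be the measure on the units $(s_iw_i,\vartheta)$, $|\vartheta|\le L$, whose density in $\vartheta$ is
$$s_i^{-2}\big(k_{s_i}(\theta_i-\vartheta/s_i)-\eta v_i\big).$$
The subtracted term sets aside some curvature, which we shall use to repair the sampling error. The measure $\mu_i$ is positive, and its mass lies between $v_i/s_i^2$ and $12Lv_i/s_i^2$. Hence $\mu=\sum_i\mu_i$ is a measure on units $(w,\vartheta)$ with $|w|=D$, and
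$$\int ww^Td\mu\preceq36L\,I,\qquad \int d\mu\le M,\qquad A_\mu:=\int\kappa(\vartheta)\,ww^Td\mu\preceq6A. \tag{3.3}$$
The second bound is the trace of the first.

From (3.2) and the integral in (2.1),
$$\sum_ig_{\theta_i}(w_i\cdot x)=\int g_\vartheta(w\cdot x)\,d\mu+\frac\eta2x^TAx-\Delta_2(x), \tag{3.4}$$
where
$$\Delta_2(x)=\sum_i\frac1{s_i^2}\int_{|\vartheta|>L}\big(\eta v_i-k_{s_i}(\theta_i-\vartheta/s_i)\big)\,g_\vartheta(s_iw_i\cdot x)\,d\vartheta .$$

To bound $\Delta_2$ from below we use (2.1), the bound $k_{s_i}(\theta_i-\vartheta/s_i)\le2v_ie^{|\vartheta|/2}$, and $RD\le1$. These give
$$E_p(-\Delta_2)_+\le CMe^{-L/2}\le C\epsilon/L. \tag{3.5}$$
To bound it from above we drop the terms $k_{s_i}$. The integral $\int_{|\vartheta|>L}g_\vartheta(t)\,d\vartheta$ is always at most $t^2/2$, and is at most $3e^{-L}$ when $|t|\le1$. Therefore
$$\Delta_2(x)\le3Me^{-L}+\frac\eta2\int_{|w\cdot x|>1}(w\cdot x)^2\,d\mu . \tag{3.6}$$

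Next we replace $\mu$ by a finite collection $\xi$ of units, regarded as a counting measure. Define $A_\xi$ in the same way as $A_\mu$, and put
$$r_\vartheta(t)=g_\vartheta(t)-\tfrac12\kappa(\vartheta)t^2,\qquad \Delta_3(x)=\int r_\vartheta(w\cdot x)\,d(\xi-\mu).$$
In Appendix A we prove that there is a $\xi$ with at most $10M$ units such that
$$\pm(A_\xi-A_\mu)\preceq\eta A+\zeta I, \tag{3.7}$$
$$E_p\big(e^{\Delta_2+\Delta_3}-1\big)_++E_p\big(1-e^{\Delta_3}\big)_+\le C\epsilon/L. \tag{3.8}$$

## 3.4 Quadratic terms

A convex quadratic function can be built from copies of a unit with equally spaced biases. Such copies were used by Nair and Hinton [NH10] to build rectified linear units.

Let $Q\succeq0$ have eigenvalues $\lambda_l$ and orthonormal eigenvectors $e_l$. Define
$$G_Q(x)=\sum_{l=1}^n\ \sum_{|j|\le L^2}g_{j/L}(y_l),\qquad y_l=\sqrt{\frac{\lambda_l}{L(1+e^{-L})}}\ e_l\cdot x .$$
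By Poisson summation and the formula for the Fourier transform of $\kappa$, the sum $\frac1L\sum_{j\in\mathbb Z}\kappa(y+j/L)$ is within $e^{-L}$ of 1 for all $y$. If all $j\in\mathbb Z$ were included, the Hessian of $G_Q$ would thus lie between $(1-2e^{-L})Q$ and $Q$. Bounding the omitted terms by (2.1), we get $\nabla^2G_Q\preceq Q$ and
$$0\le\tfrac12x^TQx-G_Q(x)\le e^{-L}\Big(x^TQx+L\sum_ly_l^2e^{|y_l|}\Big). \tag{3.9}$$
This holds for every positive integer $L$.

We apply it to
$$Q=\zeta I+\eta A+A_\mu-A_\xi .$$
By (3.7), $0\preceq Q\preceq8\eta I$. Hence $\Delta_4=\frac12x^TQx-G_Q$ is nonnegative, and $E_p\Delta_4\le CnLe^{-L}\le C\epsilon/L$.

## 3.5 The reduced model

Let $b'=b+\sum_{\rm short}\operatorname{logistic}(\theta_i)w_i$, and define the density
$$q(x)\propto\exp\Big(-\frac{1+\zeta}2|x|^2+b'\cdot x+\sum_{\rm kept}\operatorname{sp}(t_i)+\int g_\vartheta(w\cdot x)\,d\xi+G_Q(x)\Big).$$
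By (3.4) and the definition of $Q$, we have $q\propto p\,e^\Gamma$ with $\Gamma=\Delta_2+\Delta_3-\Delta_1-\Delta_4$. Now $\Gamma\le\Delta_2+\Delta_3$, and
$$(1-e^\Gamma)_+\le(1-e^{-\Delta_1})+(-\Delta_2)_++(1-e^{\Delta_3})_++\Delta_4 .$$
Combining (3.1), (3.5), (3.8) and the bound on $\Delta_4$, we get
$$d(p,q)\le E_p|e^\Gamma-1|\le C\epsilon/L .$$

It remains to remove the factor $1+\zeta$. Let $\tilde p$ and $\tilde q$ be the images of $p$ and $q$ under $x\mapsto\sqrt{1+\zeta}\,x$. Then $\tilde q$ is a model, and $d(\tilde p,\tilde q)=d(p,q)$. The relative entropy of $\mathcal N(\sqrt{1+\zeta}\,Y,(1+\zeta)I)$ with respect to $\mathcal N(Y,I)$ is at most $\zeta^2(|Y|^2+n)$. Averaging Pinsker's inequality over the center $Y$ gives
$$d(p,\tilde p)\le\zeta\,(E_p|x|^2)^{1/2}\le\zeta R\sqrt n\le\epsilon/L .$$
Thus $d(p,\tilde q)\le\epsilon$ when $C_0$ is large. The number of units of $\tilde q$ is at most
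$$\frac{9nL}{\delta^2}+10M+n(2L^2+1)\le C R^4L^{16}\,\frac{n^{3/2}}\epsilon .$$
This proves Theorem 2.3.1. ■

## 3.6 Models with arbitrary tails

Every model becomes one of bounded spread when its weight vectors are shortened slightly. This gives a polynomial bound with no assumption on the tails.

**Theorem 3.6.1:** *Let $\rho\ge1$ and $0<\epsilon\le\frac14$. If a model gives probability at least $1-\epsilon$ to a ball $B$ of radius $\rho$, then it is within distance $3\epsilon$ of a model with at most $(n\rho/\epsilon)^C$ units.*

**Proof:** Move the origin to a point where $p$ attains its maximum over $B$. As the volume of $B$ is at most $(2\pi)^{n/2}e^{\rho^2/2}$, we have $p(x)/p(0)\le e^{2\rho^2}$ for all $x$. After redefining $b$, we can write
$$p(x)=p(0)\exp\big(-\tfrac12|x|^2+b\cdot x+G(x)\big),\qquad G(x)=\sum_ig_{\theta_i}(w_i\cdot x).$$
The function $G$ is convex and nonnegative, and $G(0)=0$. Taking $x=b$ shows that $|b|\le2\rho$. It follows that $G(x)\le18\rho^2$ for $|x|\le4\rho$.

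Put $\beta=\epsilon/(18\rho^2)$, and let $f$ be obtained from this formula for $p$ by replacing $G(x)$ with $G((1-\beta)x)$. Then $f\le p$. On $B$, convexity gives $G(x)-G((1-\beta)x)\le\beta G(2x)\le\epsilon$. So $\int f\ge1-2\epsilon$, and the model $q=f/\int f$ is within $2\epsilon$ of $p$.

Since $G((1-\beta)x)\le(1-\beta)G(x)$ and $p(0)e^{|b|^2/2}\le p(b)$,
$$f(x)\le p(x)^{1-\beta}\big(p(b)\,e^{-|x-b|^2/2}\big)^\beta\le(2\pi)^{-n/2}e^{-\beta|x-b|^2/2}.$$
Hence $E_qe^{\beta|x-b|^2/4}\le2(2/\beta)^{n/2}$, and Jensen's inequality gives $E_qe^{c\beta^2|x-b|^2/n}\le2$. The spread of $q$ is therefore at most $C\sqrt n/\beta$, and Theorem 2.3.1 applies. ■

In particular, the real-valued model does not inherit the universality of the binary one. Even if we read only the signs of its coordinates, the signal must be exponentially larger than the noise.

**Corollary 3.6.2:** *For large $n$ there is a distribution $P$ on $\{\pm1\}^n$ with the following property. If a model of any size satisfies $p(|x|\le2^{cn})\ge0.999$, then the distribution of its sign vector is at distance at least $0.1$ from $P$.*

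**Proof:** Put $\rho=2^{cn}$. By Theorem 3.6.1 and Lemma 2.5.1, the models in question fall into $\exp((n\rho)^C)$ classes of diameter at most $0.02$. Random subsets containing half of the cube give $\exp(\Omega(2^n))$ uniform distributions at pairwise distance at least $\frac13$. Each class comes within $0.1$ of at most one of them. For small $c$, one of them is left over. ■

# 4. Models that cannot be reduced

In this section we prove Theorem 2.3.2. We construct $e^{cmn}$ models that are separated by their cubic terms, and compare their number with Lemma 2.5.1. Throughout, $n$ is large and $n\le m\le n^2$.

## 4.1 Choosing the directions

For a tuple $U=(u_1,\dots,u_m)$ of unit vectors, let $T_U=\sum_iu_i^{\otimes3}$, with the Euclidean inner product on tensors. We call $U$ *good* if
$$\sum_iu_iu_i^T\preceq\frac{Cm}nI,\qquad \sum_{i,j}(u_i\cdot u_j)^4\le Cm,\qquad 0.9m\le|T_U|^2\le1.1m,$$
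and the function $v\mapsto\sum_i(u_i\cdot v)^3$ is $C$-Lipschitz on the unit ball.

Independent uniform directions satisfy each of these four conditions with probability at least $0.9$. The first is the standard bound on the norm of a random matrix [Ver18, Ch. 4]. The second follows from Markov's inequality, since the mean is at most $m+3m^2/n^2$. The third follows from Chebyshev's inequality, since $\sum_{i\ne j}(u_i\cdot u_j)^3$ has mean zero and variance at most $Cm^2/n^3$.

For the fourth, fix a unit vector $v$ and let $X_i=\sqrt n\,u_i\cdot v$. This variable is symmetric, is bounded by $\sqrt n$, and has $Ee^{X_i^2/4}\le C$. Therefore
$$E\exp\frac{X_i^3}{8\sqrt n}\le1+\frac1nE\big[X_i^6e^{X_i^2/8}\big]\le e^{C/n}.$$
So $|\sum_i(u_i\cdot v)^3|$ exceeds $K$ with probability at most $2e^{Cn-Kn/8}$. By polarization, the Lipschitz constant of a cubic form on the ball is at most 14 times its maximum on the sphere. A union bound over a $\frac1{28}$-net, with $K$ a large constant, now gives the fourth condition.

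Fix a good $U'$ and draw $U$ at random. Then $\langle T_U,T_{U'}\rangle$ is a sum of $m$ independent terms, each an odd $C$-Lipschitz function of a uniform point of the sphere. By concentration on the sphere [Ver18, Ch. 5], each term has moment generating function at most $e^{C\lambda^2/n}$. Hence
$$\Pr\big(\langle T_U,T_{U'}\rangle\ge m/2\big)\le e^{-cmn}.$$
Choosing good tuples greedily, we obtain a family of at least $\frac12e^{cmn}$ of them in which any two satisfy
$$|T_U-T_{U'}|^2\ge0.8m. \tag{4.1}$$

## 4.2 The densities

Let $\tau^2=c_1n/m$, where $c_1$ is a small constant, chosen so that $\tau^2\sum_iu_iu_i^T\preceq\frac14I$ for good $U$. Expand $\operatorname{sp}(1+\tau t)$ in the orthonormal Hermite polynomials, with coefficients $a_k$. Let $f(t)$ be the part of degree at least 3. With $\gamma$ a standard normal variable, Gaussian integration by parts gives
$$a_3=\frac{\tau^3}{\sqrt6}E\kappa'(1+\tau\gamma),\qquad \sum_{k\ge4}ka_k^2\le Ef''''(\gamma)^2\le C\tau^8,$$
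$$f''(t)=\tau^2\big(\kappa(1+\tau t)-E\kappa(1+\tau\gamma)\big).$$
As $\kappa'(1)\neq0$ and $c_1$ is small, $c\tau^3\le|a_3|\le C\tau^3$.

Put $H_U(y)=\sum_if(u_i\cdot y)$. Its Hessian has norm at most $\frac1{16}$. Let $p_U$ be the distribution of $x=\sqrt2\,y$, where $y$ has density proportional to $e^{H_U(y)-|y|^2/2}$. Up to an affine function, $\ln p_U(x)$ equals
$$-\tfrac12|x|^2+\sum_i\operatorname{sp}\big(1+\tau u_i\cdot x/\sqrt2\big)+\tfrac12x^TQx,$$
where $Q=\frac12I-\frac12\tau^2E\kappa(1+\tau\gamma)\sum_iu_iu_i^T$ satisfies $0\preceq Q\preceq\frac12I$.

Replacing the last term by $G_Q$ gives a model $p$ with $-\nabla^2\ln p\succeq\frac14I$. By the Brascamp–Lieb inequality [BL76], every exponential tilt of this model has covariance at most $4I$, so its spread is at most 2. Letting $L\to\infty$ in (3.9) and using dominated convergence, we see that $p_U$ is a limit in total variation of models of spread at most 2.

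## 4.3 Distances between the densities

Let $\alpha=\tau^3\sqrt m$, and assume that $\alpha$ is less than a small constant. Since $m\le n^2$, we have $\tau\le C\alpha$. Norms and expectations in this subsection refer to a standard Gaussian $y$.

Write $H_U=P_U+S_U$, where $P_U$ is the Hermite component of degree 3. The orthonormal Hermite polynomials of degree $k$ in $u\cdot y$ and in $u'\cdot y$ have inner product $(u\cdot u')^k$. By goodness and (4.1),
$$\|P_U\|_2\le C\alpha,\qquad \|P_U-P_{U'}\|_2\ge c\alpha,$$
$$\|S_U\|_2^2\le E|\nabla S_U|^2=\sum_{k\ge4}ka_k^2\sum_{i,j}(u_i\cdot u_j)^k\le C\tau^8m\le C\alpha^4 .$$
In particular $E|\nabla H_U|^2\le C\alpha^2$.

The Maurey–Pisier inequality [Pis86] states that $Ee^{\lambda H}\le Ee^{\pi^2\lambda^2|\nabla H|^2/8}$ when $EH=0$. Applying it, and then applying (2.2) to $7|\nabla H_U|$, we get $Ee^{6|H_U|}\le C$. The $L^1$, $L^2$, $L^3$ and $L^6$ norms of a Gaussian cubic polynomial agree up to absolute constants [Jan97, Ch. 5]. Hence $\|S_U\|_6\le C$, and
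$$\|S_U\|_3\le\|S_U\|_2^{1/2}\|S_U\|_6^{1/2}\le C\alpha .$$
So $\|H_U\|_3\le C\alpha$, and Hölder's inequality gives
$$E\big[H_U^2e^{2|H_U|}\big]\le\|H_U\|_3^2\,\big\|e^{|H_U|}\big\|_6^2\le C\alpha^2 .$$

This has two consequences. First, as $Ee^{H_U}\ge1$,
$$\chi^2\big(p_U\,\|\,\mathcal N(0,2I)\big)\le E(e^{H_U}-1)^2\le C\alpha^2. \tag{4.2}$$
Second, $e^{H_U}/Ee^{H_U}$ is within $C\alpha^2$ of $1+P_U$ in $L^1$, so that
$$d(p_U,p_{U'})\ge\tfrac12\|P_U-P_{U'}\|_1-C\alpha^2\ge c\alpha .$$

We now take $m=\lfloor c_2n^{3/2}/\epsilon\rfloor$. We choose $c_2\le1$ so small that these distances are at least $20\epsilon$. Then $\alpha\le C\epsilon$, and the assumptions on $m$ and $\alpha$ hold for $n^{-1/2}\le\epsilon\le\epsilon_0$ when $\epsilon_0$ is small.

For each $U$ in the family pick a model of spread at most 2 within $\epsilon/2$ of $p_U$. Suppose that each of these is within $\epsilon$ of a model $q_U$ with at most $m'$ units, where $1\le m'\le m$. By (4.2) and the Cauchy–Schwarz inequality, $p_U(|x|>n)\le\epsilon/2$. So the $q_U$ give probability at least $1-2\epsilon$ to one common ball of radius $n$, and they are at least $17\epsilon$ apart. Lemma 2.5.1 gives
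$$\tfrac12e^{cmn}\le e^{Cm'n\ln n},$$
and hence $m'\ge cm/\ln n$. This proves Theorem 2.3.2. ■

# 5. Learning the model from examples

We now suppose that independent examples are drawn from an unknown model, about which we know only a bound on the spread. Counting parameters says nothing here, because their number is unlimited. We say that an estimator *learns to accuracy* $\epsilon$ if, for every such model, its output is within distance $\epsilon$ of the model with probability at least $\frac23$.

**Theorem 5.0.1:** *For $0<\epsilon\le\frac12$, models of spread at most $R$ can be learned to accuracy $\epsilon$ from*
$$C\,R^4\,\frac{n^{5/2}}{\epsilon^3}\,\ln^{17}\frac{nR}\epsilon$$
*examples. If $R\ge2$, $n\ge n_0$ and $n^{-1/2}\le\epsilon\le\epsilon_0$, then every estimator needs at least $c\,n^{5/2}/\epsilon^3$ examples.*

**Proof:** For the upper bound it suffices to reach accuracy $C\epsilon$ for $\epsilon\le\frac14$. With probability at least $0.9$, the first example is within $R\sqrt{10n}$ of the mean. The ball of radius $R\sqrt{10n}+R\sqrt{n/\epsilon}$ around it then has probability at least $1-\epsilon$. By Theorem 2.3.1 and Lemma 2.5.1, the unknown model is within $7\epsilon$ of one of $K$ candidates that depend only on this ball, where
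$$\ln K\le CR^4n^{5/2}\epsilon^{-1}\ln^{17}(nR/\epsilon).$$
Given $N$ further examples, the minimum distance estimate [DL01, Ch. 6] has error at most three times that of the best candidate plus $C\sqrt{\ln(2K)/N}$, with probability at least $0.9$. We take $N=\lceil\epsilon^{-2}\ln(2K)\rceil$.

For the lower bound, draw $U$ uniformly from the family of Section 4 and draw $N$ examples from $p_U$. The $p_U$ are $20\epsilon$ apart and are limits of models of spread at most 2. A successful estimator therefore identifies $U$ with probability at least $\frac12$. By (4.2), the mutual information between $U$ and the examples is at most $CN\epsilon^2$. Fano's inequality gives $N\epsilon^2\ge cmn$. ■

This theorem concerns only the number of examples. The estimator searches an exponentially long list, and we do not claim an efficient algorithm.

# Appendix A. The error of the sampling step.

In this appendix we construct the collection $\xi$ used in Section 3.3, and we keep the notation of that section. A small error at typical inputs is not enough, because a large positive error on a rare set could attract most of the mass of the new density. We therefore combine a sharp bound at typical inputs with a cruder bound that holds everywhere.

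We need two bounds on exponential moments. The first is
$$E_pe^{\beta|x|^2}\le(1-2\beta R^2)^{-n/2}\le e^{2\beta R^2n}\qquad\text{for }0\le\beta R^2\le\tfrac14. \tag{A.1}$$
It follows by writing $e^{\beta|x|^2}=E_ze^{\sqrt{2\beta}\,z\cdot x}$ for a standard Gaussian vector $z$.

The second uses van Handel's form of Talagrand's comparison theorem [vH25, Theorem 1.1]. Suppose that $x$ is centered and that $\Pr(|u\cdot x|>t)\le2e^{-t^2/(2R^2)}$ for all unit vectors $u$ and all $t\ge0$. Then $EF(x)\le EF(c_0Rz)$ for every convex $F$, where $c_0$ is an absolute constant. Our $p$ satisfies this hypothesis.

Let $\psi\ge0$ be convex and $\lambda$-Lipschitz. By (3.3), the function $z\mapsto(\int\psi(c_0R\,w\cdot z)^2d\mu)^{1/2}$ has Lipschitz constant at most $6c_0R\lambda\sqrt L$. The comparison theorem and (2.2) thus give
$$E_p\exp\int\psi(w\cdot x)^2d\mu\le\exp\big(2M\,E\psi(c_0RD\gamma)^2\big)\qquad\text{if }\lambda^2R^2L\le c, \tag{A.2}$$
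where $\gamma$ is a standard normal variable.

**Theorem A.0.1:** *Let $\xi$ be a Poisson process with intensity $\mu$. With probability at least $\frac12$, it has at most $10M$ points and satisfies (3.7) and (3.8).*

**Proof:** We describe five events, each of probability at least $0.9$, and show that together they imply the conclusion. The first event is that the number $N$ of points is at most $10M$.

*The quadratic part.* Let $B=A_\mu+(6\zeta/\eta)I$. The matrices $\kappa(\vartheta)B^{-1/2}ww^TB^{-1/2}$ are positive semidefinite and have norm at most $\nu=\eta D^2/\zeta$. Their sum over $\xi$ has mean at most $I$. By the matrix Bernstein inequality [Tro12], this sum deviates from its mean by more than $t\le1$ in norm with probability at most $2ne^{-ct^2/\nu}$. (Apply the inequality to $K$ independent trials, each producing a point with law $\mu/K$ and otherwise nothing, and let $K\to\infty$.)

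For $t=\eta/6$ the probability is at most $2ne^{-cL^9}$. As $\frac\eta6B\preceq\eta A+\zeta I$, we may take (3.7) as the second event. It implies $\|A_\xi-A_\mu\|\le4\eta$.

*A bound for all inputs.* Let $\phi(t)=t^2/2$ for $|t|\le1$ and $\phi(t)=|t|-\frac12$ otherwise. Put
$$W(x)=\int\phi(w\cdot x)^2d\mu .$$
Since $|r_\vartheta''(t)|\le\frac14\min(|t|,1)$, both $f=r_\vartheta$ and $f=\phi^2$ satisfy $f(0)=0$ and $|f'|\le2\phi$. We bound their sampling errors by the chaining argument of Rudelson and Vershynin [RV08].

Fix $\rho,y>0$, and let
$$S=\{x:|x|\le\rho,\ W(x)\le y\},\qquad \hat W=\sup_{x\in S}\int\phi(w\cdot x)^2d\xi .$$
The difference of two independent copies of $\xi$ is a Poisson process of intensity $2\mu$ with independent random signs. Hence
$$E\sup_S\Big|\int f\,d(\xi-\mu)\Big|\le2E\sup_S\Big|\sum_{j=1}^N\pm f(w_j\cdot x)\Big|,$$
where the sum is over the points of $\xi$ and the signs are independent and uniform.

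Given $\xi$, the increments of this signed sum are subgaussian with parameter $C\hat W^{1/2}\max_j|w_j\cdot(x-x')|$. In the seminorm $\max_j|w_j\cdot x|$, the logarithm of the covering number of the ball of radius $\rho$ at scale $tD\rho$, for $t\le1$, is at most
$$\min\big(Ct^{-2}\ln(2N+2),\ n\ln(3/t)\big).$$
The first bound is the dual Sudakov inequality [LT91, Section 3.3], and the second is the volume bound. We insert these into Dudley's entropy integral [LT91, Ch. 11], using the first for $t\ge1/n$ and the second for $t<1/n$. Taking the expectation over $\xi$ by the Cauchy–Schwarz inequality, we get
$$E\sup_S\Big|\int f\,d(\xi-\mu)\Big|\le CL^2D\rho\,(E\hat W)^{1/2}.$$
The choice $f=\phi^2$ gives $E\hat W\le2y+CL^4D^2\rho^2$. The choice $f=r_\vartheta$ then gives
$$E\sup_S|\Delta_3|\le C\big(L^2D\rho\sqrt y+L^4D^2\rho^2\big). \tag{A.3}$$

Let $\rho_0=10MD/\eta$. For $|x|\le\rho_0$ we have $W(x)\le36L\rho_0^2$. Consider the pairs $\rho=2^j\sqrt n$ and $y=2^kD^2$ with $j,k\ge0$, up to the first values exceeding these two bounds. There are at most $CL^2$ pairs. By Markov's inequality we may take as the third event that, for every pair, the supremum is at most $L^3$ times the bound (A.3).

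Given $|x|\le\rho_0$, the smallest pair with $x\in S$ has $\rho^2\le4(|x|^2+n)$ and $y\le2W(x)+D^2$. So
$$|\Delta_3(x)|\le\eta W(x)+\beta(|x|^2+n),\qquad \beta=\frac{CL^{10}D^2}\eta=\frac{C\epsilon}{R^2L\sqrt n}.$$
By (3.6), $\Delta_2\le1+2\eta W$. Applying (A.2) to $\psi=\sqrt{12\eta}\,\phi$, for which $\lambda^2R^2L=12/L$, and then applying (A.1), we get
$$E_pe^{12\eta W}\le e^{C\eta MR^4D^4}\le e^{\sqrt n},\qquad E_pe^{4\beta(|x|^2+n)}\le e^{\sqrt n}.$$
By the Cauchy–Schwarz inequality, the region $|x|\le\rho_0$ contributes at most $Ce^{\sqrt n}$ to $E_pe^{2(\Delta_2+\Delta_3)}$.

For $|x|>\rho_0$ we use $0\le g_\vartheta(t)\le|t|$ and the first two events. They give $\Delta_3\le10MD|x|+2\eta|x|^2\le3\eta|x|^2$. Also $\Delta_2\le1+18L\eta|x|^2$. Hence $2(\Delta_2+\Delta_3)\le2+|x|^2/(8R^2)$ in this region. As $\rho_0^2\ge4nR^2$, its contribution is at most $e^{2-n/2}E_pe^{|x|^2/(4R^2)}\le e^2$. Altogether,
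$$E_p\,e^{2(\Delta_2+\Delta_3)}\le Ce^{\sqrt n}. \tag{A.4}$$

*Rare inputs.* Let $a=(RL)^{-1/2}$. We call $x$ *rare* if some point of $\xi$ has $|w\cdot x|>a$, or if
$$\int_{|w\cdot x|>a}(w\cdot x)^2d\mu>e^{-L}.$$
For a fixed $w$ of length $D$,
$$p(|w\cdot x|>a)\le2e^{-a^2/(2R^2D^2)}\le2e^{-L^{12}\sqrt n/2},$$
and $E_p(w\cdot x)^4\le C$. By the Markov and Cauchy–Schwarz inequalities, the expectation over $\xi$ of $p(\text{rare})$ is at most $CMe^Le^{-L^{12}\sqrt n/4}$. We may thus take as the fourth event that $p(\text{rare})\le e^{-\sqrt n-2L}$. By (A.4) and the Cauchy–Schwarz inequality, the rare inputs contribute at most $Ce^{-L}$ to (3.8).

*The remaining inputs.* Let
$$\Delta'(x)=\int_{|w\cdot x|\le a}r_\vartheta(w\cdot x)\,d(\xi-\mu).$$
If $x$ is not rare, then $|\Delta_3-\Delta'|\le e^{-L}$, and (3.6) gives $\Delta_2\le(3M+1)e^{-L}$. It therefore suffices to bound $E_p|e^{\Delta'}-1|$.

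For fixed $x$, the variable $\Delta'$ has mean zero, so $E_\xi e^{\Delta'}\ge1$. Using the exponential formula for a Poisson process and $|r_\vartheta(t)|\le|t|^3/24$, we get
$$E_\xi(e^{\Delta'}-1)^2\le\exp\Big(\int_{|w\cdot x|\le a}(e^{2r_\vartheta}-1-2r_\vartheta)\,d\mu\Big)-1\le\exp\Big(\int\psi(w\cdot x)^2d\mu\Big)-1 .$$
Here $\psi(t)=|t|^3$ for $|t|\le a$, continued along its tangents outside this interval. This function is convex, is at most $|t|^3$, and has Lipschitz constant $\lambda=3a^2$, so that $\lambda^2R^2L=9/L$. By (A.2),
$$E_pE_\xi(e^{\Delta'}-1)^2\le e^{CMR^6D^6}-1\le C\epsilon^2/L^2 .$$
The last step uses $MR^6D^6=36LnR^6D^4\le36\epsilon^2/L^{25}$, which is the variance of the cubic terms described in the introduction. By Markov's inequality we may take as the fifth event that $E_p|e^{\Delta'}-1|\le C\epsilon/L$. This gives (3.8) and completes the proof. ■
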